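# Long time horizons make the categorical approximate likelihood overestimate contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The categorical approximate likelihood (CAL) of Rimella et al. (2025) calibrates partially observed individual-based epidemic models consistently when the population size $N$ grows and the time horizon $T$ is fixed. We ask whether it is safe to keep collecting data. For multi-type SIS models with unknown rates of environmental and person-to-person infection, it is not. If the initial transient identifies the parameters, the maximum CAL estimator is consistent when $T=o(N)$ and inconsistent once $T$ is of order $N$. From an equilibrium start it is inconsistent however slowly $T$ grows. We find its limit and prove that the error has a sign: contagion is overestimated under every imperfect, informative test. The CAL also finds transmission routes that do not exist, and attributes extra infectivity to the individuals who are tested. For rare testing the limit is explicit, and a reproduction number of $0.8$ can be estimated as $1.33$. A moment estimator is consistent in the regimes where the CAL fails.

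## 1 Introduction

Individual-based models track the disease state of each host, which suits studies in which the same hosts are tested repeatedly. Their likelihood is a sum over exponentially many latent histories. Rimella et al. (2025) replace it with the CAL, which runs one filter per individual and computes the force of infection from the filtered probabilities. They prove consistency as $N\to\infty$ with $T$ fixed.

For an endemic infection, more data usually means a larger $T$. Once prevalence has settled, its level reveals the total force of infection, but not where that force comes from. Two features of the data do carry this information. The initial transient contributes a term of order $N$ to the log-CAL, and the fluctuations of prevalence contribute a term of order one per time step. Fixed-horizon theory sees only the first. We ask what the CAL concludes about the origin of infections when the second matters.

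There are four contributions. **(1)** We find the limit of the maximum CAL estimator as $N,T\to\infty$, and locate the loss of consistency at $T\asymp N$. **(2)** We prove that the estimator overstates contagion, with no restriction on the reproduction number. **(3)** We compute the limit under rare testing, and show that unequal testing creates spurious differences in infectivity. **(4)** We give a consistent estimator at a cost linear in $NT$, so the failure is not caused by a lack of information.

An example and a review of earlier work complete this section. Section 2 sets up the model, Section 3 states the main results, Section 4 applies them, and Section 5 discusses their scope. All proofs are in the appendices.

### 1.1 Motivating example

Consider a homogeneous SIS model. At each step an infected individual stays infected with probability $s=0.9$. A susceptible one becomes infected with probability $1-\exp(-\epsilon-D\bar x)$, where $\bar x$ is the current prevalence and $\epsilon$ is an environmental rate. Removing the environmental source eliminates the infection if $R_0=D/(1-s)$ is below one.

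Let $D=0.08$, so that $R_0=0.8$, and let $\epsilon\approx0.065$ be such that the equilibrium prevalence is one half. Test each individual with a small probability $q$ at each step, and estimate $(\epsilon,D)$ by the CAL under the correct model.

If the epidemic starts away from equilibrium and $1\ll T\ll N$, the estimate of $R_0$ converges to $0.8$. If $T\gg N\gg1$, it concentrates near $1.33$. The longer study wrongly concludes that the infection sustains itself.

### 1.2 Related work

The CAL descends from the multinomial and Poisson approximations of Whiteley and Rimella (2021) and Whitehouse et al. (2023). The closest results to ours are the fixed-horizon consistency theorems of Whitehouse et al. (2023) and Rimella et al. (2025). Our proofs use neither. Hao et al. (2024) measure the log-likelihood lost by the Poisson approximation numerically. We know of no earlier result giving the long-horizon limit of the CAL estimator or the direction of its error.

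Bracher and Held (2021) show that ignoring under-reporting in count models biases the effective reproduction number downwards. Here the observation model is correct, and the bias is upwards. The difficulty of separating contagion from a common source is a form of the reflection problem of Manski (1993). Delattre and Fournier (2016) use finite-population effects to estimate a parameter of a Hawkes network that its mean-field limit does not identify.

Several techniques are borrowed. Our linear system is a linear noise approximation in the spirit of Kurtz (1971), extended to include the filters. Concavity arguments for SIS stability go back to Lajmanovich and Yorke (1976), and complex extensions of contracting filters appear in Han and Marcus (2006). The estimator of Section 4.3 is a Yule–Walker estimator corrected for measurement error, as in Staudenmayer and Buonaccorsi (2005).

## 2 Individual-based SIS model

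### 2.1 Notation

Inequalities, absolute values and scalar functions act on vectors entrywise. We write $\odot$ for the entrywise product and $\|\cdot\|$ for the largest absolute entry. There are $J$ types of individual, with $N_j$ individuals of type $j$. A bar denotes averaging within types, so $\bar x_t\in[0,1]^J$.

### 2.2 Model

**Latent dynamics.** Individual $n$ has state $x_{n,t}\in\{0,1\}$, where $1$ means infected. Initial states are independent, with infection probability $\mu_{j,0}$ for type $j$. Given the past, individuals move independently, and for type $j$
$$
\mathbb P(x_{n,t+1}=1\mid\text{past})=s_jx_{n,t}+(1-x_{n,t})\,a(\lambda_{j,t}),\qquad \lambda_t=\epsilon+D\bar x_t,\qquad a(h)=1-e^{-h}.
$$

**Observations.** At each $t\ge1$ we see $y_{n,t}$, drawn from a distribution $G_j(x_{n,t},\cdot)$ on a finite set, independently given the latent process. One symbol may stand for "unreported". Symbols that are impossible in both states are discarded.

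The unknown parameter is $\theta=(\epsilon,D)\in\Theta$, and the data are generated under $\theta^\star=(\epsilon^\star,D^\star)$. The quantities $s$, $G$ and $\mu_0$ are known. This is the SIS model with environmental infection of Rimella et al. (2025), with covariates taking finitely many values and the type proportions absorbed into $D$.

### 2.3 The CAL

Put $g_j(p,y)=(1-p)G_j(0,y)+pG_j(1,y)$. Given forces of infection $h=(h_0,h_1,\dots)$, the filter of one individual starts from $\pi_0=\mu_{j,0}$ and computes
$$
p_t=s_j\pi_{t-1}+(1-\pi_{t-1})a(h_{t-1}),\qquad \pi_t=\frac{p_tG_j(1,y_t)}{g_j(p_t,y_t)},\qquad f_t=\log g_j(p_t,y_t). \tag{1}
$$
We write $p_t(h),\pi_t(h),f_t(h)$ when $h$ needs to be shown. For a quantity at time $t$, the symbol $\partial_k$ denotes the derivative in $h_{t-k}$.

The CAL runs (1) for every individual of type $j$ with $h=\tilde\lambda_j$, where $\tilde\lambda_t=\epsilon+D\bar\pi_t$ is computed as the recursion proceeds. The estimator $\hat\theta=(\hat\epsilon,\hat D)$ is any maximizer over $\Theta$ of $\sum_{t\le T}\sum_nf_{n,t}$.

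## 3 Inconsistency of the maximum CAL estimator

### 3.1 Definitions and assumptions

Two assumptions hold throughout. The first says that an infected individual is more likely than a susceptible one to be infected at the next step. This is true for any rates once the time step is short. The second says that observations are informative but imperfect.

**Assumption 1.** The set $\Theta$ is compact and contains $\theta^\star$. Every $\theta\in\Theta$ has $\epsilon>0$, $D\ge0$ and $a(\epsilon_j+\sum_iD_{ji})<s_j<1$ for all $j$. Also $\mu_0\le s$ and $N_j/N\to\Gamma_j>0$.

**Assumption 2.** For each $j$, the distributions $G_j(0,\cdot)$ and $G_j(1,\cdot)$ are different and their supports overlap.

The large-population prevalence and force of infection are
$$
\mu_{t+1}=\Psi_{\theta^\star}(\mu_t),\qquad \lambda^\infty_t=\epsilon^\star+D^\star\mu_t,\qquad\text{where }\Psi_\theta(u)=s\odot u+(1-u)\odot a(\epsilon+Du).
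$$
Proposition 10 shows that $\mu_t$ converges to the unique fixed point $m$ of $\Psi_{\theta^\star}$. Put
$$
\lambda^\star=\epsilon^\star+D^\star m,\qquad \rho=s-a(\lambda^\star),\qquad\kappa=(1-m)\odot(1-a(\lambda^\star)).
$$
The *ridge* $\mathcal R=\{\theta\in\Theta:\epsilon+Dm=\lambda^\star\}$ is the set of parameters that reproduce the equilibrium. Following Rimella et al. (2025), an individual of type $j$ driven by the deterministic force $\lambda_j^\infty$ is called *saturated*.

### 3.2 Main theorems and outline of the proof

**Transient contrast.** With expectations taken over the data of a saturated individual of type $j$, define
$$
\mathrm{KL}_{j,t}(h)=\mathbb E[f_t(\lambda^\infty_j)-f_t(h)],\qquad \lambda^\theta_t=\epsilon+D\big(\mathbb E\,\pi_t(\lambda^\theta_j)\big)_{j\le J}.
$$
The second definition is recursive, since $\pi_t$ uses only earlier forces. The fixed-horizon contrast, summed over all times, is
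$$
\mathcal A(\theta)=\sum_{t\ge1}\sum_j\Gamma_j\mathrm{KL}_{j,t}(\lambda^\theta_j).
$$
On the ridge it satisfies $0\le\mathcal A(\theta)\le C\|D-D^\star\|^2$. So the transient supplies only a bounded amount of information per individual along the ridge.

**Fluctuation contrast.** Take one independent individual of each type. Drive it and its filter by the constant force $\lambda^\star_j$ from time $-\infty$, and put
$$
e_{j,t}=\frac{\pi_t-m_j}{\sqrt{\Gamma_j}},\qquad r_{j,t}=\frac{x_t-\pi_t}{\sqrt{\Gamma_j}},\qquad W_{j,t,k}=\frac{\partial_kf_t}{\sqrt{\Gamma_j}}.
$$
For $k,l\ge1$ let
$$
L_j(k)=\kappa_j\rho_j^{k-1},\qquad H_j(k)=\mathbb E\,\partial_k\pi_0,\qquad \mathcal I_j(k,l)=\mathbb E[\partial_kf_0\,\partial_lf_0].
$$
We regard $L$ and $H$ as convolutions, so that $(LU)_{j,t}=\sum_{k\ge1}L_j(k)U_{j,t-k}$. On the scale $N^{-1/2}$, the true force and the force computed by the CAL fluctuate like the stationary solutions $\xi$ and $\tilde\xi$ of
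$$
\xi=D^\star X,\quad X=e+r+L\xi,\qquad\qquad \tilde\xi=D\Pi,\quad \Pi=e+(L-H)\xi+H\tilde\xi. \tag{2}
$$
For stationary processes $U,U'$ define
$$
\mathcal W(U)=\sum_{j,k}\Gamma_j\,\mathbb E[U_{j,-k}W_{j,0,k}],\qquad \langle U,U'\rangle=\sum_{j,k,l}\Gamma_j\,\mathcal I_j(k,l)\,\mathbb E[U_{j,-k}U'_{j,-l}].
$$
A second-order expansion, uniform in time, shows that on the ridge each late step adds to the log-CAL an average of
$$
\mathcal C(D)=\mathcal W(\tilde\xi)+\langle\tilde\xi,\xi\rangle-\tfrac12\langle\tilde\xi,\tilde\xi\rangle, \tag{3}
$$
up to a term free of $\theta$. The estimator therefore balances $T\mathcal C$ against $N\mathcal A$.

**Theorem 1.** Let $N,T\to\infty$.

(a) Suppose that $T/N\to0$, and that $\theta^\star$ is the only $\theta\in\Theta$ with $\epsilon+D\mu_t=\lambda_t^\infty$ for all $t\ge0$. Then $\hat\theta\to\theta^\star$ in probability.

(b) Suppose that $N/T\to\alpha\in[0,\infty)$, or that $\mu_0=m$, in which case put $\alpha=0$. Then the distance from $\hat\theta$ to the set $\operatorname{argmax}_{\theta\in\mathcal R}\{\mathcal C(D)-\alpha\mathcal A(\theta)\}$ tends to zero in probability.

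**Direction of the error.** We show that $0\le H\le L$ and that every covariance entering (3) is nonnegative. The part of the true force that the CAL misses is then positively correlated with the part that it tracks. Increasing $D$ improves the fit, even at the truth.

**Theorem 2.** The function $\mathcal C$ is nondecreasing in every entry on $\{0\le D\le D^\star\}$. At each such $D$, including $D^\star$, its derivative in a direction $E\ge0$ is strictly positive whenever
$$
(E+ED^\star)\odot D^\star\ne0. \tag{4}
$$

**Corollary 3.** In the setting of Theorem 1(b), suppose that $\Theta$ contains $\theta^\star+u(-Em,E)$ for all small $u\ge0$, where $E\ge0$ satisfies (4). Then for some $c>0$,
$$
\mathbb P\Big(\max_{j,i}\,(\hat D-D^\star)_{ji}>c\Big)\to1.
$$

For example, let $D=\beta D_0$ with $D_0\neq0$ known, $\beta^\star>0$, and $(\epsilon,\beta)$ free near the truth. Then $\hat\beta>\beta^\star+c'$ with probability tending to one, for some $c'>0$.

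The threshold is sharp. Take $J=1$, $\theta^\star$ interior to $\Theta$, and $\mu_0\ne m$. Then $\mu_1\ne\mu_0$, so the identifiability condition in (a) holds. Applying Corollary 3 along subsequences shows that $\hat\theta$ is consistent **if and only if** $T/N\to0$.

## 4 Examples

We say that a type is *tested with probability $q$* if its members are unreported with probability $1-q$ in either state, and otherwise receive a fixed informative test.

### 4.1 Rare testing

**Proposition 4.** Let $J=1$ and $D^\star>0$, and test with probability $q$. Put $\phi_\star=\rho+\kappa D^\star$ and $V=(1-\rho^2)/(1-\phi_\star^2)$. The equation
$$
\frac{\phi\,(1-\phi\phi_\star)^2}{(1-\phi^2)^2}=V\phi_\star \tag{5}
$$
has a unique root $\phi_\dagger$ in $(\phi_\star,1)$. If the value $D^\dagger=(\phi_\dagger-\rho)/\kappa$ occurs on $\mathcal R$, then the maximizers of $\mathcal C$ on $\mathcal R$ converge to it as $q\to0$. As $D^\star\to0$ with $s$ and $m$ fixed,
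$$
D^\dagger/D^\star\to\frac{1+3\rho^2}{1+\rho^2}.
$$

With short time steps $\rho$ is close to one, so weak contagion is almost doubled.

The proof explains the bias. The autocovariance of prevalence at lag $k$ is the binomial variance times $V\phi_\star^k$. Contagion thus raises both the size and the persistence of fluctuations. The CAL behaves as if it fitted the sequence $V\phi_\star^k$ by $\phi^k$ in least squares, with $\phi=\rho+\kappa D$. It lacks the factor $V$ and compensates by raising $\phi$.

In Section 1.1 we have $\rho=0.8$, $\kappa=0.45$ and $\phi_\star=0.836$. The right side of (5) is $0.9995$, and the left side is $0.9934$ at $\phi=0.859$ and $1.0017$ at $\phi=0.860$. This gives $D^\dagger\approx0.133$.

### 4.2 Spurious routes and spurious infectivity

Condition (4) can hold for a route that does not exist. Suppose that type 1 infects both itself and type 2, while type 2 infects nobody. Then (4) holds when $E$ has the single nonzero entry $E_{12}$. If $\epsilon$ and $D_{12}$ are estimated, Corollary 3 keeps $\hat D_{12}$ bounded away from its true value of zero.

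The testing design alone can also create a difference between identical groups.

**Proposition 5.** Let $J=2$ and $s_1=s_2$, and let $\epsilon_1=\epsilon_2$ be known. Let $D_{ji}=d_i$, with $(d_1,d_2)$ free near $(d_1^\star,d_2^\star)>0$. Fix $G_1$, and test type 2 with probability $q$. There are $c,q_0>0$ such that, for $0<q<q_0$ and in the setting of Theorem 1(b) with $\alpha=0$,
$$
\mathbb P\big(\hat d_1>d_1^\star+c,\ \hat d_2<d_2^\star-c\big)\to1.
$$

If the two groups are equally infectious per head, the CAL reports that the well-tested group is the more infectious one.

### 4.3 A consistent estimator

By Assumption 2 there are functions $\chi_j$ with $\sum_yG_j(x,y)\chi_j(y)=x$ for $x=0,1$. Put $v_j(u)=\sum_yg_j(u,y)\chi_j(y)^2-u$. Let $z_t$ be the vector of type averages of $\chi_j(y_{n,t})$. With "av" denoting the average over $T/2<t<T$, set $\hat m=\operatorname{av}z_t$ and
$$
\hat C_1=N\operatorname{av}(z_{t+1}-\hat m)(z_t-\hat m)^\top,\qquad \hat C_0=N\operatorname{av}(z_t-\hat m)(z_t-\hat m)^\top-\operatorname{diag}\Big(\frac{N}{N_j}v_j(\hat m_j)\Big).
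$$
Since $a(\lambda_j^\star)=m_j(1-s_j)/(1-m_j)$, substituting $\hat m$ gives estimates $\hat\lambda,\hat\rho,\hat\kappa$. Define
$$
\check D=\operatorname{diag}(\hat\kappa)^{-1}\big(\hat C_1\hat C_0^{-1}-\operatorname{diag}\hat\rho\big),\qquad\check\epsilon=\hat\lambda-\check D\hat m,
$$
with arbitrary values when these expressions are undefined.

**Proposition 6.** In the setting of Theorem 1(b), $(\check\epsilon,\check D)\to\theta^\star$ in probability.

## 5 Discussion, limitations and future work

The bias does not come from an unstable filter. At $\theta^\star$, Proposition 10 shows that the CAL tracks the force of infection to within $O(N^{-1/2})$ in every moment, uniformly in time. At equilibrium, however, the signal that separates contagion from the environment has that same size.

Our results concern two disease states, finitely many types, and known recovery, observation and initial parameters. The sign argument uses monotonicity and need not extend to models with immunity. The results are asymptotic, and we report no simulations. We do not claim that the moment estimator is efficient.

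With $N=1000$ and $T=200$, Rimella et al. (2025) found the poorest credible-interval coverage for the transmission rate and the infectivity coefficient. These two parameters trade off along a ridge in their model. That model has continuous covariates and no environmental source, so our theorems do not cover it. Whether the same mechanism is responsible remains open.

## References

Bracher, J. and L. Held (2021). A marginal moment matching approach for fitting endemic-epidemic models to underreported disease surveillance counts. *Biometrics* 77. arXiv:2003.05885.

Delattre, S. and N. Fournier (2016). Statistical inference versus mean field limit for Hawkes processes. *Electronic Journal of Statistics* 10. arXiv:1507.02887.

Han, G. and B. Marcus (2006). Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory* 52.

Hao, Y. et al. (2024). Poisson approximate likelihood compared to the particle filter. arXiv:2409.12173.

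Kurtz, T. G. (1971). Limit theorems for sequences of jump Markov processes approximating ordinary differential processes. *Journal of Applied Probability* 8.

Lajmanovich, A. and J. A. Yorke (1976). A deterministic model for gonorrhea in a nonhomogeneous population. *Mathematical Biosciences* 28.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60.

Rimella, L., N. Whiteley, C. Jewell, P. Fearnhead and M. Whitehouse (2025). Scalable calibration of individual-based epidemic models through categorical approximations. arXiv:2501.03950.

Staudenmayer, J. and J. P. Buonaccorsi (2005). Measurement error in linear autoregressive models. *Journal of the American Statistical Association* 100.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Whitehouse, M., N. Whiteley and L. Rimella (2023). Consistent and fast inference in compartmental models of epidemics using Poisson Approximate Likelihoods. *Journal of the Royal Statistical Society B* 85. arXiv:2205.13602.

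Whiteley, N. and L. Rimella (2021). Inference in stochastic epidemic models via multinomial approximations. *AISTATS*. arXiv:2006.13700.

## A Preliminaries

### A.1 Conventions

Fix nondegenerate compact intervals $\Lambda_j$ that contain every possible force of infection on type $j$, and on which $0<\underline a\le a<s_j$. Constants $C,c>0$ and $\tau\in(0,1)$ do not depend on $N,T,t$ or $\theta$. Both $C$ and $\tau$ may increase from line to line.

Put $[\delta]_t=\sum_{k\ge1}\tau^k\|\delta_{t-k}\|$. Sequences that start at time zero are extended by zero.

We write $Z_t$ for any nonnegative random variable that does not depend on $\theta$ and whose moments of each order are bounded uniformly in $N$ and $t$. Products and geometrically weighted sums of such variables are again of this kind. We write $o_t$ for a quantity bounded in norm by such a variable whose moments all tend to zero, uniformly over the times under consideration.

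The rest of Appendix A concerns one type, and we drop the index $j$.

### A.2 The one-individual filter

Let $\psi(p,y)=\{G(1,y)-G(0,y)\}/g(p,y)$ and $I(p)=\sum_yg\psi^2>0$. Since $G(x,y)=g\{1+(x-p)\psi\}$ and $\sum_yg\psi=0$,
$$
\sum_yG(x,y)\psi(p,y)=(x-p)I(p),\qquad \sum_y\frac{G(0,y)G(1,y)}{g(p,y)}=1-p(1-p)I(p). \tag{6}
$$

**Lemma 7.** Let $F$ be $p_t$, $\pi_t$ or $f_t$, and let $0\le d\le3$. Then $|\partial_{k_1}\cdots\partial_{k_d}F|\le C\tau^{k_1+\dots+k_d}$. Changing $y_{t-i}$ changes this derivative by at most $C\tau^{i+k_1+\dots+k_d}$. The same holds, with $i=t$, for a change of $\pi_0$.

*Proof.* All predictions lie in $[\underline a,s]$. Write $\operatorname{logit}p_{u+1}=R_{y_u}(\operatorname{logit}p_u,h_u)$. The derivative of $R_{y_u}$ in its first argument is
$$
\frac{(s-a(h_u))\pi_u(1-\pi_u)}{p_{u+1}(1-p_{u+1})}=\frac{s\pi_u}{p_{u+1}}-\frac{(1-s)\pi_u}{1-p_{u+1}}.
$$
This is a continuous function of $(\pi_u,h_u)\in[0,1]\times\Lambda$ with values in $[0,1)$. Its maximum is therefore below one, and does not depend on $G$.

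Each $R_y$ extends holomorphically to small complex neighbourhoods of the two real intervals, and there it contracts in its first argument by a factor $\tau_0<1$. After shrinking the neighbourhood $\Lambda'$ of $\Lambda$, the recursion stays in the first neighbourhood. Thus $F$ is bounded and holomorphic on $(\Lambda')^t$. On that set $|\partial_kF|\le C\tau_0^k$, and a change at lag $i$ alters $F$ by at most $C\tau_0^i$. Cauchy's estimates in the remaining variables give the claimed bounds with $\tau_0$ raised to the largest lag. Take $\tau=\tau_0^{1/4}$. ∎

**Lemma 8.** For a saturated individual and deterministic $h$, let $w_t(h)=\mathbb E|\pi_t(h)-\pi_t(\lambda^\infty)|$. Then $w_0=0$ and, with $\mathrm{KL}_0=0$,
$$
w_{t+1}\le(s-a(h_t))w_t+(1-\mu_t)|a(h_t)-a(\lambda^\infty_t)|, \tag{7}
$$
$$
0\le\mathrm{KL}_t(h)\le C[h-\lambda^\infty]_t^2,\qquad |h_t-\lambda_t^\infty|^2\le C\{\mathrm{KL}_t(h)+\mathrm{KL}_{t+1}(h)\}. \tag{8}
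$$

*Proof.* Use primes for the filter run with $h$, and no primes for the filter run with $\lambda^\infty$. Then
$$
\pi'_t-\pi_t=(p'_t-p_t)\frac{G(0,y_t)G(1,y_t)}{g(p_t,y_t)g(p'_t,y_t)}.
$$
Given earlier observations, $y_t$ has law $g(p_t,\cdot)$. So (6) gives $w_t\le\mathbb E|p'_t-p_t|$. Also
$$
p'_{t+1}-p_{t+1}=(s-a(h_t))(\pi'_t-\pi_t)+(1-\pi_t)\{a(h_t)-a(\lambda^\infty_t)\}.
$$
Since $\mathbb E\pi_t=\mu_t\le s$, this proves (7), and also
$$
(1-s)|a(h_t)-a(\lambda_t^\infty)|\le\mathbb E|p'_{t+1}-p_{t+1}|+w_t.
$$
Finally, $\mathrm{KL}_t$ is the expected Kullback–Leibler divergence from $g(p_t,\cdot)$ to $g(p_t',\cdot)$. By Pinsker's inequality and the $\chi^2$ bound, it lies between two positive multiples of $\mathbb E(p_t'-p_t)^2$. Together with Lemma 7, this gives (8). ∎

### A.3 Uniform bounds for population averages

Give each individual its own independent uniform variables $U_u,U'_u$. For a deterministic $h$, generate a path by
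$$
x_0=1\{U_0\le\mu_0\},\qquad x_{u+1}=1\{U_{u+1}\le sx_u+(1-x_u)a(h_u)\},
$$
and generate $y_u$ from $(x_u,U_u')$. Substituting the random sequence $\lambda$ for $h$ recovers the interacting model.

Let $F$ be one of $x_t$, $\chi(y_t)$, $\pi_t$ or $\partial_kf_t$. Put $B=\tau^k$ in the last case and $B=1$ otherwise. Write $F(h,h')$ for its value when the path is generated with $h$ and the filter is run with $h'$. Define
$$
\Phi(h,h')=\mathbb EF(h,h'),\qquad\mathbb G(h,h')=\sqrt N\{\bar F(h,h')-\Phi(h,h')\}.
$$

**Lemma 9.** (i) The first and second partial derivatives of $\Phi$, in coordinates of $(h,h')$ at lags $l$ and $l'$, are bounded by $CB\tau^l$ and $CB\tau^{l+l'}$.

(ii) $\sup_{h,h'}|\mathbb G(h,h')|\le BZ_t$.

(iii) Suppose that $h,h'$, possibly random, satisfy $[h-\lambda^\infty]_t+[h'-\lambda^\infty]_t\le Z_t/\sqrt N$. Then, with $\Phi$, $\nabla\Phi$ and $\mathbb G$ evaluated at $(\lambda^\infty,\lambda^\infty)$,
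$$
\sqrt N\{\bar F(h,h')-\Phi\}=\mathbb G+\sqrt N\,\nabla\Phi\cdot(h-\lambda^\infty,h'-\lambda^\infty)+B\,o_t.
$$

*Proof.* Consider a box of pairs $(h,h')$ whose sides at lag $l$ have length at most $\eta_l$. If $U_u>s$, then $x_u=0$ for every $h$. So the paths generated from the box can disagree at time $t-i$ only if, for some $l>i$, the variable $U_{t-l+1}$ lies in a given interval of length at most $\eta_l$ and $U_{t-l+2},\dots,U_{t-i}\le s$. This has probability at most $\sum_{l>i}\eta_ls^{l-i-1}$. By Lemma 7, the oscillation of $F$ over the box satisfies
$$
\mathbb E\operatorname{osc}F\le CB\sum_l\tau^l\eta_l,\qquad \mathbb E(\operatorname{osc}F)^2\le CB^2\sum_l\tau^l\eta_l. \tag{9}
$$
The first bound also holds for the derivative of $F$ in $h'_{t-l'}$, with an extra factor $\tau^{l'}$.

(i) Derivatives in $h'$ are covered by Lemma 7. The function $\Phi$ and its $h'$-derivatives are affine in each $a(h_u)$. Their derivatives in $a(h_u)$ are therefore difference quotients across $\Lambda$, which (9) bounds. A second difference is at most twice the supremum of either first difference. This proves (i) after increasing $\tau$.

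(ii) Cut the sides at the most recent $C(1+\log(1/\eta))$ lags into pieces of length $c\eta^2$. By (9), the infimum and supremum of $F/B$ over each resulting box form a bracket of $L^2$ size at most $\eta$. Hence the bracketing numbers satisfy $\log N_{[\,]}(\eta)\le C(1+\log^2(1/\eta))$ for $\eta\le1$, uniformly in $t$.

We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a class of functions bounded by $M$, with $L^2$ norms below $\eta$, the expected supremum of the empirical process of $n$ i.i.d. observations is at most
$$
C\mathcal J(\eta)\Big\{1+\frac{M\mathcal J(\eta)}{\eta^2\sqrt n}\Big\},\qquad\mathcal J(\eta)=\int_0^\eta\sqrt{1+\log N_{[\,]}(u)}\,du.
$$
It gives $\mathbb E\sup|\mathbb G|\le CB$. Changing one individual changes the supremum by at most $CB/\sqrt N$, so the bounded differences inequality controls all higher moments.

(iii) On the set $[h-\lambda^\infty]_t+[h'-\lambda^\infty]_t\le N^{-1/4}$, the functions $F(h,h')-F(\lambda^\infty,\lambda^\infty)$ have $L^2$ norm at most $CBN^{-1/8}$, by (9). The same inequality shows that the supremum of $|\mathbb G(h,h')-\mathbb G(\lambda^\infty,\lambda^\infty)|/B$ over this set has expectation tending to zero. By (ii) and interpolation, it is $o_t$. The event $Z_t>N^{1/4}$ has vanishing probability and contributes $B\,o_t$ by (ii). By (i), the Taylor remainder of $\sqrt N\Phi$ is at most $BZ_t/\sqrt N$. ∎

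## B Limit of the maximum CAL estimator

Write
$$
\delta_t=\tilde\lambda_t-\lambda^\infty_t,\qquad b_t=\epsilon+D\mu_t-\lambda_t^\infty,\qquad b_\infty=\epsilon+Dm-\lambda^\star.
$$
All three depend on $\theta$, and $b_t=b_\infty+(D-D^\star)(\mu_t-m)$.

### B.1 Stability

**Proposition 10.** (i) The map $\Psi_{\theta^\star}$ has a unique fixed point $m$, and $\|\mu_t-m\|\le C\|\mu_0-m\|\tau^t$. Also $\|\lambda_t-\lambda_t^\infty\|+\|\bar x_t-\mu_t\|\le Z_t/\sqrt N$.

(ii) For all $\theta\in\Theta$, $\ \|b_t\|\le\|\delta_t\|+C[\delta]_t+Z_t/\sqrt N$.

(iii) If $\|b_\infty\|\le\underline a/4$, then $\|\delta_t\|\le\|b_t\|+C[b]_t+Z_t/\sqrt N$. The same bound without its last term holds for $\lambda_t^\theta-\lambda^\infty_t$.

*Proof.* For $u\in[0,1]^J$, let $\omega_j$ be the slope of the chord of $a$ between $\epsilon_j$ and $(\epsilon+Du)_j$, or the derivative if these coincide. By concavity, for all $u'\in[0,1]^J$,
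$$
|a(\epsilon+Du')-a(\epsilon+Du)|\le\omega\odot D|u'-u|. \tag{10}
$$
Define the nonnegative matrix
$$
A_\theta(u)=\operatorname{diag}(s-a(\epsilon))+\operatorname{diag}((1-u)\odot\omega)D.
$$
Splitting the difference as in Lemma 8, and then multiplying out, gives
$$
|\Psi_\theta(u')-\Psi_\theta(u)|\le A_\theta(u)|u'-u|,\qquad A_\theta(u)u=\Psi_\theta(u)-a(\epsilon). \tag{11}
$$
A fixed point $m$ exists by Brouwer's theorem. It satisfies $m\ge\underline a$ and $A_{\theta^\star}(m)m\le(1-\underline a)m$. With (11), this proves uniqueness and geometric convergence.

Now let $\|b_\infty\|\le\underline a/4$. Beyond a fixed time we have $\|b_t\|\le\underline a/2$, and then (11) gives $A_\theta(\mu_t)\mu_t\le(1-\underline a/2)\mu_{t+1}$. Since $\underline a\le\mu_t\le1$ for $t\ge1$, every product of $k$ consecutive matrices $A_\theta(\mu_t)$ has norm at most $C\tau^k$.

Hoeffding's inequality gives $\|\bar x_{t+1}-\Psi_{\theta^\star}(\bar x_t)\|\le Z_t/\sqrt N$, and the same bound for $\|\bar x_0-\mu_0\|$. Iterating (11) completes (i).

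Apply Lemma 9(i) and (ii) to $F=\pi_t$ at $(\lambda,\tilde\lambda)$. With $w_t$ the function of Lemma 8 evaluated at $\tilde\lambda$, this gives
$$
|\bar\pi_t-\mu_t|\le w_t+Z_t/\sqrt N.
$$
We have $\delta_t=b_t+D(\bar\pi_t-\mu_t)$, and (7) gives $\|w_t\|\le C[\delta]_t$. This proves (ii).

For (iii), combine (7), (10) and $\tilde\lambda_t\ge\epsilon$ to obtain
$$
w_{t+1}\le A_\theta(\mu_t)w_t+|b_t|+Z_t/\sqrt N,
$$
and iterate. For $\lambda^\theta$ the same recursion holds with no random term. ∎

On $\mathcal R$, part (iii) and (8) bound the $t$-th term of $\mathcal A$ by $C\tau^t\|D-D^\star\|^2$. Thus $\mathcal A$ is continuous on $\mathcal R$, and $0\le\mathcal A\le C\|D-D^\star\|^2$ there.

### B.2 The linear system

**Lemma 11.** (i) $0\le H_j(k)\le L_j(k)$ and $\mathcal I_j(k,l)\ge0$.

(ii) All covariances among the variables $e_{j,t}$ and $r_{j,u}$ are nonnegative. For $u<0$, $\operatorname{Cov}(W_{j,0,k},e_{j,u})=0$ and $\operatorname{Cov}(W_{j,0,k},r_{j,u})\ge0$.

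(iii) The quantities $L_j(1)-H_j(1)$, $\mathcal I_j(1,1)$, $\mathcal I_j(1,2)$, $\operatorname{Cov}(e_{j,1},r_{j,0})$ and $\operatorname{Cov}(r_{j,1},r_{j,0})$ are strictly positive.

*Proof.* Drop $j$ and the factors $\Gamma_j$. Put $\psi_t=\psi(p_t,y_t)$ and
$$
M_t=\frac{G(0,y_t)G(1,y_t)}{g(p_t,y_t)^2}=\frac{\partial\pi_t}{\partial p_t}=\frac{\pi_t(1-\pi_t)}{p_t(1-p_t)},\qquad M_{u,t}=M_{u+1}\cdots M_t.
$$
By (6),
$$
\mathbb E[M_t\mid y_{<t}]=1-p_t(1-p_t)I(p_t)<1. \tag{12}
$$
The chain rule gives
$$
\partial_kp_t=(1-a(\lambda^\star))(1-\pi_{t-k})\rho^{k-1}M_{t-k,t-1},\qquad\partial_k\pi_t=M_t\,\partial_kp_t,\qquad\partial_kf_t=\psi_t\,\partial_kp_t. \tag{13}
$$
In particular $\mathcal I(k,l)=\mathbb E[I(p_0)\,\partial_kp_0\,\partial_lp_0]$. Repeated use of (12) now proves (i).

For $u<t$, prediction gives $\operatorname{Cov}(x_t,x_u\mid y_{<t})=\rho\operatorname{Cov}(x_{t-1},x_u\mid y_{<t})$. Conditioning on $y_t$ leaves the law of $x_u$ given $x_t$ unchanged, and multiplies the variance of the binary variable $x_t$ by $M_t$. It therefore multiplies their covariance by $M_t$. Hence, for $u\le t$,
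$$
\operatorname{Cov}(x_t,x_u\mid y_{\le t})=\rho^{t-u}\pi_u(1-\pi_u)M_{u,t}.
$$
The variable $r_t$ is orthogonal to all functions of $y_{\le t}$. The conditional mean of $x_t-m$, given all states and observations up to time $u$, is $\rho^{t-u}(x_u-m)$. It follows that, for $u\le t$,
$$
\begin{aligned}
\operatorname{Cov}(r_t,e_u)&=0,&\operatorname{Cov}(r_t,r_u)&=\rho^{t-u}\,\mathbb E[\pi_u(1-\pi_u)M_{u,t}],\\
\operatorname{Cov}(e_t,e_u)&=\rho^{t-u}\operatorname{Var}\pi_u,\qquad&\operatorname{Cov}(e_t,r_u)&=\rho^{t-u}\,\mathbb E[\pi_u(1-\pi_u)(1-M_{u,t})].
\end{aligned}
$$
The last is nonnegative by (12). The variable $W_{0,k}$ has conditional mean zero given $y_{<0}$, and the first identity in (6) gives, for $u<0$,
$$
\operatorname{Cov}(W_{0,k},r_u)=\mathbb E\big[\partial_kp_0\;I(p_0)\operatorname{Cov}(x_0,x_u\mid y_{<0})\big]\ge0. \tag{14}
$$
This proves (ii).

With positive probability, two consecutive observations lie in both supports. At those times $M_t>0$ and $0<\pi_t<1$. Since $\rho>0$ and (12) is strict, the formulas above give (iii). ∎

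Let $\mathcal D=\{D\ge0:(1-a(\lambda^\star))\odot Dm\le a(\lambda^\star)\}$. Since $m_j=a(\lambda^\star_j)/(1-\rho_j)$, every $D\in\mathcal D$ satisfies
$$
\sum_kL(k)Dm\le(1-m)\odot m\le(1-\underline a)m.
$$
The sum remains a contraction if $L(k)$ is multiplied by $\varsigma^k$ for some $\varsigma>1$. As $0\le H\le L$, the Neumann series for $(\mathrm{Id}-LD)^{-1}$, $(\mathrm{Id}-HD)^{-1}$ and $(\mathrm{Id}-DH)^{-1}$ have nonnegative coefficients that decay geometrically, uniformly on $\mathcal D$. Thus (2) is well posed, and $\mathcal C$ is continuous on $\mathcal D$ and differentiable along segments in it.

For $\theta\in\Theta$, concavity and $a'=1-a$ give
$$
(1-a(\lambda^\star))\odot Dm\le a(\lambda^\star)-\underline a+|b_\infty|.
$$
So $D\in\mathcal D$ whenever $\|b_\infty\|\le\underline a$. Also, $\mathcal D$ contains every nonnegative matrix close enough to $\{0\le D\le D^\star\}$.

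### B.3 First-order bounds and proof of Theorem 1(a)

Subtract from the log-CAL the value obtained by running all filters with $\lambda^\infty$, which does not depend on $\theta$. Then $\hat\theta$ maximizes $\sum_{t\le T}\Delta_t$, where
$$
\Delta_t=\sum_jN_j\int_0^1\sum_{k=1}^t\delta_{j,t-k}\,\overline{\partial_kf_t}\,(\lambda_j,\lambda_j^\infty+u\delta_j)\,du. \tag{15}
$$
By Lemma 9(i), Lemma 9(ii) and Proposition 10(i), each average in (15) is within $\tau^kZ_t/\sqrt N$ of $\Phi(\lambda_j^\infty,\lambda_j^\infty+u\delta_j)$. Therefore
$$
\Big|\Delta_t+\sum_jN_j\mathrm{KL}_{j,t}(\tilde\lambda_j)\Big|\le\sqrt N\,Z_t[\delta]_t. \tag{16}
$$
Put $S=\sum_{t<T}\|\delta_t\|^2$, so that $\sum_{t\le T}[\delta]_t^2\le CS$. From (8), (16) and Young's inequality,
$$
-CNS-\sum_{t\le T}Z_t\le\sum_{t\le T}\Delta_t\le-cNS+\sum_{t\le T}Z_t.
$$
At $\theta^\star$ we have $b\equiv0$, so $NS=O_P(T)$ by Proposition 10(iii). Comparing $\hat\theta$ with $\theta^\star$ gives $NS=O_P(T)$ at $\hat\theta$ too. Proposition 10(ii) then yields
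$$
\sum_{t<T}\|b_t(\hat\theta)\|^2=O_P(T/N). \tag{17}
$$
If $T/N\to0$, every $b_t(\hat\theta)$ tends to zero in probability. The functions $b_t$ are continuous on the compact set $\Theta$, and their only common zero is $\theta^\star$. This proves (a). ∎

### B.4 Second-order expansion and proof of Theorem 1(b)

In both cases of (b), $N\|\mu_0-m\|^2\le CT$. So (17) gives $\sqrt N\,b_\infty(\hat\theta)=O_P(1)$. It suffices to work uniformly on $\Theta_N=\{\theta\in\Theta:\|v\|\le K\}$, where $v=\sqrt Nb_\infty$ and $K$ is arbitrary but fixed. For large $N$, Proposition 10(iii) gives
$$
\sqrt N\|\delta_t\|\le Z_t+C\sqrt N\|\mu_0-m\|\tau^t\qquad\text{on }\Theta_N. \tag{18}
$$
We split the sum over time at $t_0=\lceil\sqrt T\rceil$.

**Linearization.** For $t>t_0/2$, (18) gives $\sqrt N[\delta]_t\le Z_t$, so Lemma 9(iii) applies. We identify the limit of $\nabla\Phi$ as $t\to\infty$.

- For $F=x_t$, differentiating the recursion for its mean gives $L$ as the derivative in $h$.
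- For $F=\pi_t$, the derivative in $h'$ is $H$. Since $\Phi(h,h)$ is the mean of $x_t$ under $h$, the derivative in $h$ is $L-H$.
- For $F=\partial_kf_t$, differentiating $\sum_yg(p_t,y)=1$ twice shows that the derivative in $h'$ is $-\mathcal I(k,\cdot)$. Since $\Phi(h,h)=0$, the derivative in $h$ is $\mathcal I(k,\cdot)$.

To justify these limits, extend each individual's uniform variables to negative times. Use them to run a stationary copy with force $\lambda_j^\star$. By the coupling in Lemma 9, the saturated and stationary paths differ at time $u$ with probability at most $C\tau^u$. By Lemma 7, $F(\lambda^\infty,\lambda^\infty)$ is then within $CB\tau^t$ of its stationary version in $L^2$, and the same argument applies to $\partial_k\pi_t$. So the gradients converge at each lag, and Lemma 9(i) dominates them.

By independence across individuals and interpolation, $\mathbb G(\lambda^\infty,\lambda^\infty)$ is also within $B\,o_t$ of its stationary version. For the rest of this proof, let $e,r,W$ denote $\sqrt N$ times the type averages of $\pi-m$, $x-\pi$ and $\partial_kf$ over the stationary copies. Their covariances are those of Section 3.2, with $N_j/N$ in place of $\Gamma_j$.

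Put $X^N=\sqrt N(\bar x-\mu)$, $\Pi^N=\sqrt N(\bar\pi-\mu)$, $\xi^N=D^\star X^N$ and $\tilde\xi^N=\sqrt N\delta$. For $t>t_0/2$ we have shown that
$$
X^N=e+r+L\xi^N+o_t,\qquad\Pi^N=e+(L-H)\xi^N+H\tilde\xi^N+o_t,\qquad\tilde\xi^N=v+D\Pi^N+o_t.
$$
At all earlier times these equations hold with errors at most $\sqrt TZ_t$.

Now apply the inverses from Appendix B.2. For $t>t_0$, the early errors are damped by a factor $\tau^{t_0/2}$, and $\sqrt T\tau^{t_0/2}\to0$. Let $X,\xi,\tilde\xi$ solve (2) with the present $e,r$. Then
$$
X^N-X,\qquad\xi^N-\xi,\qquad\tilde\xi^N-\tilde\xi-\tilde v,
$$
and their weighted norms $[\cdot]_t$, are all $o_t$ for $t>t_0$. Here $\tilde v=(\mathrm{Id}-DH)^{-1}v$ is deterministic, bounded, constant in time, and zero on $\mathcal R$.

Apply Lemma 9(iii) inside (15) and integrate over $u$. With $Q=\tilde\xi+\tilde v$, we obtain for $t>t_0$
$$
\Delta_t=\sum_j\Gamma_j\Big\{\sum_kQ_{j,t-k}W_{j,t,k}+\sum_{k,l}\mathcal I_j(k,l)\,Q_{j,t-k}\big(\xi-\tfrac12Q\big)_{j,t-l}\Big\}+o_t. \tag{19}
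$$

**Time averages.** Restart a stationary copy and its filter $i$ steps in the past. This changes its current variables by at most $CB\tau^i$ in $L^4$. By the fourth-moment bound for sums of independent centred variables, $e,r,W$ are approximated to the same accuracy by functions of the uniform variables from the last $i$ steps. Hence each of them, and each product of two of them at fixed lags, has geometrically decaying autocovariances, uniformly in $N$. Their time averages therefore differ from their means by $o(1)$ in $L^2$.

The main term of (19) is a constant plus a linear combination of such variables and products. Its terms are dominated in $L^1$ by a summable sequence that does not depend on $\theta$. Consequently, uniformly on $\Theta_N$,
$$
\frac1T\sum_{t_0<t\le T}\Delta_t=\mathcal C(D)-\tfrac12\langle\tilde v,\tilde v\rangle+o_P(1). \tag{20}
$$

**Early times.** By (8), (16) and (18),
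$$
|\Delta_t|\le Z_t+CN\|\mu_0-m\|^2\tau^t\qquad\text{on }\Theta_N.
$$
If $\mu_0=m$, the times $t\le t_0$ therefore contribute $o_P(T)$.

Otherwise, fix $t_1$. By Lemma 9(i), Lemma 9(ii) and induction on $t$, we have $\sup_\theta\|\tilde\lambda_t-\lambda_t^\theta\|\to0$ in probability for each $t\le t_1$. Let $\mathcal A_{t_1}$ be the sum of the first $t_1$ terms of $\mathcal A$, which is continuous on $\Theta$. Use (16) for $t\le t_1$ and the last display for $t_1<t\le t_0$. In both cases we obtain, uniformly on $\Theta_N$,
$$
\frac1T\sum_{t\le t_0}\Delta_t=-\alpha\mathcal A_{t_1}(\theta)+O(\tau^{t_1})+o_P(1). \tag{21}
$$

**Conclusion.** Let $\theta'=(\epsilon',D')$ be a point of $\mathcal R$ nearest to $\hat\theta$. Since $b_\infty(\hat\theta)\to0$, compactness gives $\|\hat\theta-\theta'\|\to0$ in probability. The term $\langle\tilde v,\tilde v\rangle$ is nonnegative and vanishes on $\mathcal R$. So (20), (21) and uniform continuity give
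$$
\mathcal C(D')-\alpha\mathcal A(\theta')\ge\max_{\mathcal R}\,(\mathcal C-\alpha\mathcal A)-C\tau^{t_1}-o_P(1).
$$
As $t_1$ is arbitrary and $\mathcal C-\alpha\mathcal A$ is continuous on the compact set $\mathcal R$, part (b) follows. ∎

## C Direction of the error

**Proof of Theorem 2.** Write $U\succeq U'$ if each component of $U-U'$ is a summable combination, with nonnegative coefficients, of present and past components of $e$ and $r$. Different types are independent. So by Lemma 11, $\mathcal W$ and $\langle\cdot,\cdot\rangle$ are nonnegative and monotone on the cone $\{U\succeq0\}$.

Let a dot denote the derivative in direction $E\ge0$. From (3),
$$
\dot{\mathcal C}=\mathcal W(\dot{\tilde\xi})+\langle\dot{\tilde\xi},\xi-\tilde\xi\rangle. \tag{22}
$$
The inverses in Appendix B.2 have nonnegative coefficients, and $L\ge H$. So (2) gives $X\succeq r$ and $\Pi\succeq e+(L-H)D^\star r$. Differentiating (2),
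$$
\dot{\tilde\xi}=(\mathrm{Id}-DH)^{-1}E\Pi\succeq Ee+E(L-H)D^\star r.
$$
Also $X-\Pi=r+H(\xi-\tilde\xi)$. For $0\le D\le D^\star$ this yields
$$
\xi-\tilde\xi=(\mathrm{Id}-DH)^{-1}\{(D^\star-D)X+Dr\}\succeq D^\star r.
$$
Hence $\dot{\mathcal C}\ge0$.

Under (4), either $E_{ji}D^\star_{ji}>0$ for some $j,i$, or $E_{ji}D^\star_{ii'}D^\star_{ji'}>0$ for some $j,i,i'$. In these two cases (22) is at least, respectively,
$$
\Gamma_j\,\mathcal I_j(1,2)\,E_{ji}D^\star_{ji}\operatorname{Cov}(e_{i,-1},r_{i,-2})
$$
and
$$
\Gamma_j\,\mathcal I_j(1,1)\,E_{ji}\{L_i(1)-H_i(1)\}D^\star_{ii'}D^\star_{ji'}\operatorname{Cov}(r_{i',-2},r_{i',-1}).
$$
Both are positive by Lemma 11(iii). ∎

**Proof of Corollary 3.** The points $\theta^\star+u(-Em,E)$ lie on $\mathcal R$. Along them $\mathcal C$ increases at a positive linear rate, while $\mathcal A=O(u^2)$. So the maximum of $\mathcal C-\alpha\mathcal A$ on $\mathcal R$ exceeds $\mathcal C(D^\star)$.

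If $D\le D^\star$, then $\mathcal C-\alpha\mathcal A\le\mathcal C(D^\star)$ by Theorem 2. The compact set of maximizers is therefore at a positive distance from $\{D\le D^\star\}$. Apply Theorem 1(b). ∎

## D Proofs for the examples

### D.1 Coefficients under rare testing

Consider a type tested with probability $q\to0$, and omit the factors $\Gamma_j$. Then $I=qI_0$ for a fixed continuous function $I_0>0$. Put
$$
\iota=qI_0(m),\qquad\sigma^2=m(1-m),\qquad x^\circ=x-m,\qquad\nu_t=\pi_t-p_t=p_t(1-p_t)\psi_t.
$$
The $\nu_t$ are martingale differences with variance $O(q)$, and $e_t=\rho e_{t-1}+\nu_t$. Thus $\pi_t$ and $p_t$ tend to $m$ in $L^2$. The variables $M_t$ are uniformly bounded, and equal one when no test is made.

Telescoping with (12), and using (6), (13) and the calculation in (14), gives for fixed indices
$$
\begin{gathered}
L(k)-H(k)\sim k\iota\sigma^2L(k),\qquad\mathcal I(k,l)\sim\iota L(k)L(l),\qquad\operatorname{Var}\nu_t\sim\iota\sigma^4,\\
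\operatorname{Cov}(\nu_t,x^\circ_u)\sim\iota\sigma^2\operatorname{Cov}(x^\circ_t,x^\circ_u),\qquad\operatorname{Cov}(W_{0,k},x^\circ_u)\sim\iota L(k)\operatorname{Cov}(x_0^\circ,x^\circ_u).
\end{gathered}\tag{23}
$$
The last relation is for $u<0$, and $\operatorname{Cov}(x^\circ_t,x^\circ_u)=\sigma^2\rho^{|t-u|}$.

The real contraction in Lemma 7 does not involve $G$, so $\partial_kp_t\le C\tau^k$ uniformly in $q$. With (12), this bounds each left side in (23) by $Cq$ times a factor that decays geometrically in all its lags. We may therefore pass to the limit inside the sums below, uniformly on $\mathcal D$.

### D.2 Proof of Proposition 4

Let $\mathsf B$ be the backshift, so that $L=\kappa\mathsf B/(1-\rho\mathsf B)$. Put $Y=L\xi$ and $\phi=\rho+\kappa D$, which is below one on $\mathcal D$. By (2),
$$
\tilde\xi=D(1-HD)^{-1}\{e+(L-H)\xi\}.
$$
Here $e=(1-\rho\mathsf B)^{-1}\nu$. By (23), $L-H=\iota\sigma^2(1-\rho\mathsf B)^{-1}L+o(q)$ in the $\ell^1$ norm of the coefficients. Moreover,
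$$
\frac{LD}{(1-LD)(1-\rho\mathsf B)}=\sum_{k\ge1}c_k\mathsf B^k,\qquad c_k=\phi^k-\rho^k.
$$
To leading order in each of its two inputs, $L\tilde\xi$ is thus $\sum_kc_k\mathsf B^k(\nu+\iota\sigma^2Y)$. Since $W_{0,k}$ is orthogonal to past values of $\nu$, (23) gives, with errors $o(q^2)$,
$$
\begin{aligned}
\mathcal W(\tilde\xi)&=\iota^2\sigma^2\sum_kc_k\operatorname{Cov}(Y_{-k},x^\circ_0),\\
\langle\tilde\xi,\xi\rangle&=\iota^2\sigma^2\sum_kc_k\operatorname{Cov}(x^\circ_{-k}+Y_{-k},Y_0),\\
\langle\tilde\xi,\tilde\xi\rangle&=\iota^2\sigma^4\sum_kc_k^2.
\end{aligned}
$$
The process $X=x^\circ+Y$ satisfies $(1-\phi_\star\mathsf B)X=(1-\rho\mathsf B)x^\circ$. The right side is white noise with variance $\sigma^2(1-\rho^2)$, so $\operatorname{Cov}(X_{-k},X_0)=\sigma^2V\phi_\star^k$. The two covariances above therefore sum to $\sigma^2(V\phi_\star^k-\rho^k)$. Completing the square, uniformly on $\mathcal D$,
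$$
\frac{\mathcal C(D)}{\iota^2\sigma^4}\to\text{constant}-\frac12\sum_{k\ge1}(\phi^k-V\phi_\star^k)^2.
$$
As $V>1$, this limit is strictly increasing for $\phi\le\phi_\star$. Its derivative in $\phi$ is $V\phi_\star/(1-\phi\phi_\star)^2-\phi/(1-\phi^2)^2$, which vanishes exactly when (5) holds.

On $[\phi_\star,1)$ the left side of (5) runs from $\phi_\star$ to infinity, and its logarithmic derivative is
$$
\frac1\phi-\frac{2\phi_\star}{1-\phi\phi_\star}+\frac{4\phi}{1-\phi^2}>1.
$$
So $\phi_\dagger$ is unique and is the only maximizer of the limit. Uniform convergence gives convergence of the maximizers.

As $D^\star\to0$, we have $\log V\sim2\rho\kappa D^\star/(1-\rho^2)$ and $\phi_\dagger\to\rho$. The logarithmic derivative above tends to $(1+\rho^2)/\{\rho(1-\rho^2)\}$ on $[\phi_\star,\phi_\dagger]$. Hence $\phi_\dagger-\phi_\star\sim2\rho^2\kappa D^\star/(1+\rho^2)$, which gives the stated ratio. ∎

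### D.3 Proof of Proposition 5

The two types share $m$ and $L$, and the ridge is $d_1+d_2=d_1^\star+d_2^\star$. By Appendix D.1, as $q\to0$ the function $\mathcal C$ converges uniformly to the contrast $\mathcal C_0$ in which $e_2=W_2=\mathcal I_2=0$ and $H_2=L$.

Both $\xi$ and $\tilde\xi$ have two equal components, so we treat them as scalars. For $\mathcal C_0$, (2) shows that $\zeta=\xi-\tilde\xi$ satisfies, on the ridge,
$$
\zeta=(d_1^\star-d_1)e_1+d_1^\star r_1+d_2^\star r_2+(d_1H_1+d_2L)\zeta.
$$
Differentiating in the direction $(1,-1)$ gives
$$
\dot{\tilde\xi}=(1-d_1H_1-d_2L)^{-1}\{e_1+(L-H_1)\zeta\}.
$$
For $0\le d_1\le d_1^\star$, we get $\zeta\succeq d_1^\star r_1$ and $\dot{\tilde\xi}\succeq e_1$. By (22) and Lemma 11(iii), $\dot{\mathcal C}_0>0$ there, including at $d_1^\star$.

All maximizers of $\mathcal C_0$ on $\mathcal R$ thus have $d_1>d_1^\star+3c$ for some $c>0$. For small $q$, those of $\mathcal C$ have $d_1>d_1^\star+2c$, and hence $d_2<d_2^\star-2c$. Apply Theorem 1(b). ∎

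### D.4 Proof of Proposition 6

The functionals $\chi(y_t)$ and $x_t$ have the same mean function $\Phi$. Also $\sqrt N\|\mu_t-m\|\to0$ uniformly for $t>T/2$. The linearization in Appendix B.4 therefore gives
$$
\sqrt N(z_t-m)=X_t+\eta_t+o_t,
$$
where $\eta_t$ is $\sqrt N$ times the type averages of $\chi(y_t)-x_t$ over the stationary copies. Given their latent paths, the $\eta_t$ are independent and centred. So $\eta$ is white noise, is uncorrelated with $X$, and has covariance $\operatorname{diag}(Nv_j(m_j)/N_j)$.

The time-averaging argument of Appendix B.4 gives $\sqrt N(\hat m-m)\to0$ and $\hat C_k\to C_k$ in probability for $k=0,1$, where $C_k=\mathbb E[X_kX_0^\top]$ is computed in system (2). In that system,
$$
X_{t+1}=(\operatorname{diag}\rho+\operatorname{diag}(\kappa)D^\star)X_t+\{(e+r)_{t+1}-\rho\odot(e+r)_t\}.
$$
The term in braces is uncorrelated with $X_t$ and has a positive definite covariance. Hence $C_0$ is invertible and $C_1C_0^{-1}=\operatorname{diag}\rho+\operatorname{diag}(\kappa)D^\star$. The continuous mapping theorem completes the proof. ∎
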